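\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs,cite}
\usepackage[top=1in,bottom=1in,left=1.15in,right=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{An asymptotically optimal block coordinate method with pipelined heavy-ball momentum for tensor least squares problems with randomly oriented blocks}
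\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best residual that an inverse-free block coordinate method can reach is determined for tensor least squares problems under the t-product whose blocks have prescribed singular values and independent random orientations. The numbers of blocks and of steps are fixed while the dimension tends to infinity. For a right-hand side independent of the coefficient tensor, the optimal squared relative residual is the reciprocal of a weighted count of the subsequences of the block order. The lower bound covers all adaptive methods that multiply the blocks by tensors of bounded width. It is attained, for every order, by a parameter-free method that pipelines several minimal residual heavy-ball iterations on each block. The gain over conjugate gradients can be a power of the condition number $\kappa$ of the normal equations. For two blocks with a suitable spectrum, conjugate gradients have asymptotic factor $1-O(\kappa^{-1/2})$, while a variant of the new method needs $O(\kappa^{1/4}\log\kappa)$ products per digit, for all right-hand sides, with probability tending to one. The exponent $1/4$ is the smallest possible for blocks of equal size whose common limiting spectrum has a positive continuous density throughout its supporting interval, possibly together with atoms.
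\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the tensor least squares problem
\begin{equation}\label{eqn:tls}
\min_{\cX}\|\cB-\cA*\cX\|_F^2,\qquad
\cA\in\mathbb R^{n_1\times n_2\times n_3},\quad \cB\in\mathbb R^{n_1\times p\times n_3},
\end{equation}
in which $*$ denotes the t-product of Kilmer and Martin \cite{KM}. A block coordinate method splits the lateral slices of $\cA$ into $q$ blocks and visits one block in each step. Throughout, $\kappa$ is the squared condition number of $\operatorname{bcirc}(\cA)$.

Leventhal and Lewis \cite{LL} proved linear convergence of randomized coordinate descent, and Nesterov \cite{N} gave an accelerated version. Zeng, Han, Su and Xie \cite{ZHSX} chose the heavy-ball parameters of a randomized solver by an orthogonal projection, and Zeng, Cai, Han and Xie \cite{ZCHX} developed a randomized form of conjugate gradients for least squares (CGLS). For problem \eqref{eqn:tls}, Ji, Ke and Yin \cite{JKY} replaced the Moore--Penrose inverse of a block by an averaged gradient step and added momentum through a two-dimensional minimal residual projection. In \cite{ZCHX,JKY} the gain from momentum is a factor that depends on the iterates. These bounds do not tell how much momentum can gain, or how much is lost by avoiding the inverse.

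The natural benchmark is CGLS, which needs $O(\sqrt\kappa)$ products per digit. Derezi\'nski, Epperly and Meyer \cite{DEM} showed that no matrix--vector method does better in the worst case. Peng and Yin \cite{PY} gained a factor of two over the heavy-ball method for two orthonormal blocks, and the general comparison between coordinate and Krylov methods is raised in \cite[Section 2.3]{Open}. For a single random block, Pedregosa and Scieur \cite{PS} described average-case optimal methods by orthogonal polynomials, and Paquette and Trogdon \cite{PT} found the exact error curve of CGLS for sample covariance matrices. For Gaussian data, Celentano, Montanari and Wu \cite{CMW} proved lower bounds for first order methods, and Rossetti, Nazer and Reeves \cite{RNR} analyzed message passing with block updates.

In this paper we find the optimal method for several blocks with general spectra and independent random orientations. The precise model is Assumption~\ref{ass}, and the dimension tends to infinity before the number of steps does. If $\cB$ is independent of $\cA$ and the blocks are visited in the order $w$, then the smallest attainable value of $\|\cB-\cA*\cX\|_F^2/\|\cB\|_F^2$ tends to
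\begin{equation}\label{eqn:main}
\frac1{S(w)},\qquad
S(w)=\sum_{u\text{ a subsequence of }w}\ \ \prod_{\text{maximal runs }j^m\text{ of }u}\pi_{j,m}(0)^2 .
\end{equation}
Here each distinct subsequence is counted once, and $\pi_{j,m}$ are the orthonormal polynomials of the spectrum of block $j$. The lower bound holds for all methods that multiply the blocks by tensors of bounded width (Theorem~\ref{thm:lower}). It is attained by a parameter-free method built from the minimal residual step of \cite{JKY}, which may multiply several tensors during one visit (Theorem~\ref{thm:exact}). The formula gives the exact rate for uniform random orders. For blocks of equal size and spectrum, it also gives the exact cyclic rate, and the best exponent over all orders up to a factor of two (Theorem~\ref{thm:rates}).

The formula shows that ill-conditioning inside the blocks and ill-conditioning between them can add in the cost of a block method, although they multiply in the cost of CGLS. For two blocks with a suitable spectrum, this leads to $O(\kappa^{1/4}\log\kappa)$ products per digit, with every product counted and for all right-hand sides, where CGLS asymptotically needs order $\kappa^{1/2}$ (Theorem~\ref{thm:quarter}). For equal blocks whose spectrum fills an interval, the exponent $1/4$ cannot be lowered (Theorem~\ref{thm:sharp}). To our knowledge, both \eqref{eqn:main} for $q\ge2$ and general spectra and this separation are new. They concern random orientations, and by \cite{DEM} no such gain holds for every problem.

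Section~\ref{sec:lower} sets up the model and proves the lower bound. Section~\ref{sec:method} presents the method and its convergence theory. Section~\ref{sec:cg} compares it with CGLS, and Section~\ref{sec:con} concludes.

\section{Residual lower bound for tensor block methods}\label{sec:lower}

Let $\{\tau_j\}_{j=1}^q$ be a partition of $[n_2]$, and put $\cA_j=\cA_{:,\tau_j,:}$ and $\cM_j=\cA_j*\cA_j^T$. The Fourier transform along the third mode turns the t-product into matrix products of slices. We write $A$, $A_j$ and $M_j=A_jA_j^*$ for the matrices in one Fourier slice. The error of an iterate $\cX$ is $\cE=\cA*(\cX_{LS}-\cX)$, where $\cX_{LS}$ solves \eqref{eqn:tls}.

\begin{assumption}\label{ass}
The integers $q,p,n_3$ are fixed, $n=n_1\to\infty$, $|\tau_j|/n\to r_j>0$ and $r=\sum_jr_j<1$. Moreover
\[
\cA_j=\mathcal Q_j*\mathcal S_j*\mathcal W_j^T,
\]
where $\mathcal S_j$ is deterministic and all $\mathcal Q_j,\mathcal W_j$ are independent Haar distributed orthogonal tensors. In each Fourier slice of $\mathcal S_j$, the empirical distribution of the squared singular values converges to a probability measure $\nu_j$, and their largest distance from $\supp\nu_j$ tends to zero. The set $\supp\nu_j$ is an infinite compact subset of $(0,\infty)$.
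\end{assumption}

This assumption is in force in the whole paper, and limits of random quantities are in probability. The Fourier slices of a Haar orthogonal tensor are Haar orthogonal or unitary matrices, independent apart from conjugate pairs. Scaled Gaussian tensors, which are used in the tests of \cite{JKY}, satisfy the assumption after conditioning on the singular values of their blocks. We call the blocks \emph{balanced} if $r_j$ and $\nu_j$ do not depend on $j$.

The limiting spectral distribution of $M_j$ is $\mu_j=(1-r_j)\delta_0+r_j\nu_j$. Let $\pi_{j,0}=1,\pi_{j,1},\dots$ be its orthonormal polynomials. Their zeros are positive, so $\pi_{j,m}(0)\ne0$. For a measure $\nu$ put
\[
\epsilon_m(\nu)=\min\Big\{\int P^2\,d\nu:\ \deg P\le m,\ P(0)=1\Big\}.
\]
By the Cauchy--Schwarz inequality, the minimizer for $\mu_j$ is $K_{j,m}/K_{j,m}(0)$, where
\begin{equation}\label{eqn:kernel}
K_{j,m}=\sum_{i\le m}\pi_{j,i}(0)\pi_{j,i},\qquad
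\frac1{K_{j,m}(0)}=\epsilon_m(\mu_j)=1-r_j+r_j\epsilon_m(\nu_j).
\end{equation}
Since $\epsilon_m(\nu_j)$ tends to zero geometrically, it follows that
\begin{equation}\label{eqn:tail}
\sum_{i\ge0}\pi_{j,i}(0)^2=\frac1{1-r_j},\qquad
r_j\epsilon_m(\nu_j)\le\sum_{i>m}\pi_{j,i}(0)^2\le\frac{r_j\epsilon_m(\nu_j)}{(1-r_j)^2}.
\end{equation}

Every word over $[q]$ is uniquely a product of runs $u=j_1^{m_1}\cdots j_l^{m_l}$ with $m_i\ge1$ and $j_i\ne j_{i+1}$. In noncommuting variables $t_1,\dots,t_q$ define
\[
t_u=t_{j_l}^{m_l}\cdots t_{j_1}^{m_1},\qquad
\pi_u=\pi_{j_l,m_l}(t_{j_l})\cdots\pi_{j_1,m_1}(t_{j_1}),\qquad c(u)=\pi_u(0)^2 .
\]
All three equal $1$ for the empty word. Write $|u|$ for the length of $u$, and $u\preceq w$ if $u$ is obtained from $w$ by deleting letters. The polynomial $\pi_u$ is a nonzero multiple of $t_u$ plus a combination of shorter monomials $t_v$ with $v\preceq u$. Hence the $\pi_u$ form a basis of all polynomials, and
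\begin{equation}\label{eqn:span}
\spn\{t_u:u\preceq w\}=\spn\{\pi_u:u\preceq w\}.
\end{equation}
Let $\langle P,Q\rangle$ and $\|P\|$ be the inner product and norm for which this basis is orthonormal.

\begin{lemma}\label{lem:free}
For real polynomials $P,Q$ and for $\cB\ne\mathcal O$ independent of $\cA$,
\[
\tfrac1n\tr\big(Q(M)^*P(M)\big)\to\langle P,Q\rangle,\qquad
\frac{\langle P(\cM)*\cB,\ Q(\cM)*\cB\rangle}{\|\cB\|_F^2}\to\langle P,Q\rangle .
\]
\end{lemma}

\begin{proof}
The $M_j$ are asymptotically free \cite{V,CS}. That is, the normalized trace of $f_1(M_{j_1})\cdots f_l(M_{j_l})$ tends to zero if $l\ge1$, $j_i\ne j_{i+1}$, and the polynomials $f_i$ are centered, $\int f_i\,d\mu_{j_i}=0$. If $u$ and $v$ end in different letters, or exactly one is empty, then $\pi_v(M)^*\pi_u(M)$ is such a product. If both end in $j$, its middle factor $\pi_{j,m'}\pi_{j,m}$ is $\delta_{mm'}$ plus a centered polynomial. Induction on the number of runs gives the first limit.

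The joint law of the $M_j$ is invariant under a common rotation. Thus each Fourier column of $\cB$ may be given a uniformly random direction. Its normalized quadratic forms then differ from the normalized traces by $o(1)$, and Parseval's identity gives the second limit.
\end{proof}

Put $C_j(z)=\sum_{m\ge1}\pi_{j,m}(0)^2z^m$ and $\theta_j=C_j/(1+C_j)$ for $z\ge0$, with $\theta_j=1$ if $C_j=\infty$. Since $C_j=\sum_{m\ge1}\theta_j^m$, decomposition into runs gives
\begin{equation}\label{eqn:Phi}
\Phi(z):=\sum_uc(u)z^{|u|}=\sum_{m\ge0}\Big(\sum_{j=1}^q\theta_j(z)\Big)^m .
\end{equation}
By \eqref{eqn:tail}, $\theta_j(1)=r_j$, so $\Phi(1)=1/(1-r)$. Define
\[
S(w)=\sum_{u\preceq w}c(u),\qquad \Theta(w)=\sum_{u\not\preceq w}c(u),\qquad
\Theta_k=\sum_{|u|>k}c(u),\qquad e(w)=\frac1{S(w)}-(1-r).
\]
The number $1/S(w)$ is a noncommutative Christoffel function, cf.\ \cite{BMV}, with the usual degree constraint replaced by $u\preceq w$. The range of $A$ is a uniformly random subspace of dimension $n_2$. So for $\cB$ independent of $\cA$, the squared relative residual of $\cX_{LS}$ tends to $1-r$, and the value $1/S(w)$ corresponds to $\|\cE\|_F^2/\|\cB\|_F^2\to e(w)$. Since $e(w)=(1-r)\Theta(w)/S(w)$,
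\begin{equation}\label{eqn:eT}
(1-r)^2\Theta(w)\le e(w)\le(1-r)\Theta(w).
\end{equation}

A \emph{block method with budget $L$} knows $\cB$ and the $\mathcal S_j$. It obtains further information only from at most $L$ products $\cA_j*\mathcal V$ or $\cA_j^T*\mathcal U$, where $\mathcal U$ and $\mathcal V$ have at most $L$ lateral slices. Each request, and the output $\cX$, may be any measurable function of the earlier answers and of independent random numbers. A product with $\cA_j^T$ is a \emph{visit} to block $j$, and $q$ visits make a \emph{pass}. The word $w$ of visited blocks is the \emph{order}, and it may be chosen adaptively. Any fixed number of steps of CGLS, or of the two inverse-free methods of \cite{JKY}, is a block method.

\begin{theorem}\label{thm:lower}
Let $\cB=\cA*\cX_\star+\cN$, where $(\cX_\star,\cN)$ is independent of $\cA$. For fixed $L$ and $\varepsilon>0$,
\[
\mathbb P\Big(\|\cB-\cA*\cX\|_F^2<\Big(\frac1{S(w)}-\varepsilon\Big)\|\cN\|_F^2\Big)\to0,
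\]
uniformly over all block methods with budget $L$.
\end{theorem}

\begin{proof}
The proof adapts the rotation argument of \cite{NY,Chewi} to several operators.

Reveal $\cX_\star$ and $\cN$ to the method. It can then form $\cB$ without a visit, so we may take $\cX_\star=\mathcal O$. There are finitely many patterns of types, blocks and widths of the products. For each pattern, alter the method so that it follows the pattern with zero requests once it would deviate. By a union bound, the pattern may be assumed fixed. By Parseval's identity it suffices to treat one Fourier slice $A$ and one nonzero column $b$ of the corresponding slice of $\cN$, scaled so that $\|b\|=1$. Condition on $\cN$, on the random numbers, and on all slices other than $A$ and its conjugate. The method is now deterministic, and $A$ keeps its law.

Keep a list $\mathsf U$ of vectors of length $n$, initially $(b)$, and lists $\mathsf V_j$ of vectors of length $|\tau_j|$, initially empty. For each vector submitted by the method, append to the appropriate list a unit vector, orthogonal to that list, such that the submitted vector lies in the new span. Call these unit vectors $\xi_1,\xi_2,\dots$ the seeds. To answer a product with $A_j^*$, append all of $A_j^*\mathsf U$ to $\mathsf V_j$. To answer a product with $A_j$, append all of $A_j\mathsf V_j$ to $\mathsf U$. The lists have bounded length and determine all answers. Finally, append one seed for each block of the output column $x$. Then
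\[
\|b-Ax\|\ge D:=\operatorname{dist}\Big(b,\ \sum_jA_j\spn\mathsf V_j\Big).
\]

We claim that the law of $D$ does not depend on the method. Let $G$ be the group of tuples $g=(Q,W_1,\dots,W_q)$ of orthogonal matrices, or unitary matrices for a complex slice. It acts by $A_j\mapsto QA_jW_j^*$, by $Q$ on $\mathsf U$, and by $W_j$ on $\mathsf V_j$. The lists are equivariant functions of $A$, $b$ and the seeds, and $D$ is an invariant function.

At each stage, the conditional law of $A$ given the lists is invariant under the subgroup $H$ that fixes all listed vectors. This holds at the start. A seed is a function of the earlier lists, so appending it only shrinks $H$. A tuple of new products $y(A)$ satisfies $y(gA)=gy(A)$ for $g\in H$. If $\lambda_y$ is a version of the conditional law given $y$, then so is the Haar average $\int_Hg^{-1}\lambda_{gy}\,dg$. This version is invariant under the elements of $H$ that fix $y$, which completes the induction.

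Now let $f$ be a bounded invariant function, and let $g$ be Haar distributed on the group $H$ just before $\xi_i$ is appended. Then
\[
\mathbb Ef(A,b,\xi_{<i},\xi_i)=\mathbb Ef(gA,b,\xi_{<i},\xi_i)=\mathbb Ef(A,b,\xi_{<i},g^{-1}\xi_i).
\]
The vector $g^{-1}\xi_i$ is uniform among the unit vectors orthogonal to its list. Averaging over it gives an invariant function of $(A,b,\xi_{<i})$ that does not involve the method. Backward induction on $i$ proves the claim. By invariance, the law of $D$ does not depend on $b$ either.

We may therefore generate each seed by orthogonalizing an independent uniform unit vector against its list. Denote these independent vectors by $h$ for $\mathsf U$ and by $h'$ for $\mathsf V_j$. By induction over the products, $\sum_jA_j\spn\mathsf V_j$ is contained in the span of
\[
t_u(M)b\quad(\emptyset\ne u\preceq w),\qquad t_u(M)h,\quad t_u(M)A_jh'\quad(|u|\le |w|).
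\]
By Lemma~\ref{lem:free} and independence, the Gram matrix of these vectors and $b$ converges to a block diagonal matrix, with one block for each of the vectors $b,h,h'$. The blocks of $b$ and $h$ have entries $\langle t_u,t_v\rangle$ and are positive definite. The block of $h'$ has entries $\langle t_ut_j,t_v\rangle/r_j$. It is also positive definite, because
\[
\|P(M)A_j\|_F\ge\|P(M)M_j\|_F/\|A_j\|_2
\]
and $\|Pt_j\|>0$ for $P\ne0$. The limiting Gram matrix is thus nonsingular. So the squared distance from $b$ to the span converges to
\[
\min\big\{\|P\|^2:\ P\in\spn\{t_u:u\preceq w\},\ P(0)=1\big\}.
\]
By \eqref{eqn:span} and the Cauchy--Schwarz inequality, this minimum is $1/S(w)$.
\end{proof}

\section{Tensor block coordinate method with pipelined heavy-ball momentum}\label{sec:method}

The minimizer in the last proof is a multiple of $\sum_{u\preceq w}\pi_u(0)\pi_u$. This sum can have exponentially many terms, and the polynomials $\pi_{j,m}$ are unknown. We now evaluate it by short recurrences.

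A \emph{thread} on block $j$ with input $\cF$ is the minimal residual heavy-ball iteration of \cite{JKY} applied to this block alone:
\begin{equation}\label{eqn:thread}
\cR_{-1}=\cR_0=\cF,\qquad
\cR_{m+1}=\cR_m-\alpha_m\,\cA_j*\cA_j^T*\cR_m+\beta_m(\cR_m-\cR_{m-1}),
\end{equation}
where $\alpha_m,\beta_m$ minimize $\|\cR_{m+1}\|_F$ and $\beta_0=0$. This is the three-term form of CGLS. Hence $\cR_m$ has the least norm among all $P(\cM_j)*\cF$ with $\deg P\le m$ and $P(0)=1$. The $m$-th \emph{increment} of the thread is
\begin{equation}\label{eqn:incr}
\Delta_m=\frac{\|\cF\|_F^2}{\|\cR_m\|_F^2}\,\cR_m-\frac{\|\cF\|_F^2}{\|\cR_{m-1}\|_F^2}\,\cR_{m-1},\qquad m\ge1 .
\end{equation}
Increments produced on one block become inputs for the other blocks. Every thread keeps its own momentum between visits.

Each tensor formed in this way equals $\sigma\cB-\cA*\mathcal Y$ for a scalar $\sigma$ and a tensor $\mathcal Y$, and the pair $(\sigma,\mathcal Y)$ is stored with it. The pair of $\cB$ is $(1,\mathcal O)$. The pair of $\cM_j*\cR$ is $(0,-\cA_j^T*\cR)$, padded with zeros outside $\tau_j$. All other pairs follow by linearity. The resulting method is Algorithm~\ref{alg:pipe}.

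\begin{algorithm}[!htbp]
\caption{The tensor block coordinate method with pipelined heavy-ball momentum}\label{alg:pipe}
\begin{algorithmic}[1]
\REQUIRE $\cA$, $\cB$, a partition $\{\tau_j\}_{j=1}^q$ and an order $j_1j_2\cdots$.
\STATE $\cZ=\cB$, and $\cF_j=\cB$ for $j=1,\dots,q$.
\FOR{$k=1,2,\ldots$}
\STATE Put $j=j_k$. If $\cF_j\ne\mathcal O$, open a thread on block $j$ with input $\cF_j$. Set $\cF_j=\mathcal O$.
\STATE Advance each thread on block $j$ by one step of \eqref{eqn:thread}. Let $\Delta$ be the sum of the new increments \eqref{eqn:incr}.
\STATE Add $\Delta$ to $\cZ$ and to each $\cF_i$ with $i\ne j$.
\STATE $\cX^{(k)}=\mathcal Y/\sigma$, where $(\sigma,\mathcal Y)$ is the pair of $\cZ$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step 4 is a single visit, since the residuals of the threads can be placed side by side. However, the $m$-th visit to a block may advance $m$ threads. Algorithm~\ref{alg:dyadic} lowers this number by collecting the inputs in batches.

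\begin{algorithm}[!htbp]
\caption{The dyadic variant ($q\ge2$)}\label{alg:dyadic}
\begin{algorithmic}[1]
\STATE $\cZ=\cB$, and $\cF_j=\cB$ for $j=1,\dots,q$.
\FOR{$m=1,2,\ldots$ and, within each pass $m$, $j=1,\dots,q$}
\STATE Put $\cF_{j,m}=\cF_j$ and set $\cF_j=\mathcal O$.
\STATE For each $l\ge0$ with $2^l\mid m$, open a thread of level $l$ on block $j$ with input $\cF_{j,m-2^l+1}+\dots+\cF_{j,m}$.
\STATE Advance each thread on block $j$ by one step. Let $\Delta$ be the sum of those new increments $\Delta_i$ with $i>2^{l-1}$, where $l$ is the level of the thread. Close a thread of level $l$ after $2^l$ steps.
\STATE Carry out steps 5 and 6 of Algorithm~\ref{alg:pipe}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:cost}
In Algorithm~\ref{alg:dyadic} each block has at most one open thread per level. Pass $m$ therefore uses the products of at most $1+\log_2m$ CGLS iterations. The remaining work consists of linear combinations and inner products. Neither algorithm uses an inverse or any spectral information.
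\end{remark}

\begin{remark}
The rescaling in \eqref{eqn:incr}, and the rule that a block does not receive its own output, follow the idea of the divergence-free updates in orthogonal and vector approximate message passing \cite{MP,RSF}. Inner conjugate gradient iterations were used there in \cite{TW}. The batching is borrowed from online multiplication of power series \cite{vdH}.
\end{remark}

\subsection{Convergence Analysis}

The first result shows that Algorithm~\ref{alg:pipe} attains the bound of Theorem~\ref{thm:lower} for every order.

\begin{theorem}\label{thm:exact}
Let $\cB\ne\mathcal O$ be independent of $\cA$, and fix $k$.
\begin{enumerate}
\item[(i)] For every order $w=j_1\cdots j_k$, Algorithm~\ref{alg:pipe} satisfies
\[
\|\cB-\cA*\cX^{(k)}\|_F^2/\|\cB\|_F^2\to1/S(w).
\]
\item[(ii)] After $3k$ passes of Algorithm~\ref{alg:dyadic}, $\|\cE\|_F^2/\|\cB\|_F^2$ converges to a limit not exceeding $(1-r)\Theta_k$.
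\end{enumerate}
In both cases the probability of a division by zero tends to zero.
\end{theorem}

\begin{proof}
Each tensor in the algorithms is computed as $P_n(\cM)*\cB$ for a random polynomial $P_n$ of bounded degree, and its scalar $\sigma$ is $P_n(0)$. Say that the tensor \emph{carries} a finite set $I$ of words if the coefficients of $P_n$ converge to those of
\[
Z_I=\sum_{u\in I}\pi_u(0)\pi_u .
\]
Thus $\cB$ carries the empty word, and a sum of tensors carrying disjoint sets carries their union.

Suppose that the input $\cF$ of a thread on block $j$ carries a nonempty set $I$, no word of which ends in $j$. For $m\ge1$ and $u\in I$ we have $\pi_{j,m}(t_j)\pi_u=\pi_{uj^m}$, so $\pi_{j,m}(t_j)Z_I$ is orthogonal to $Z_I\ne0$. By Lemma~\ref{lem:free},
\[
\frac{\langle f(\cM_j)*\cF,\ \cF\rangle}{\|\cF\|_F^2}\to\int f\,d\mu_j
\]
for every polynomial $f$. The moment matrices of $\mu_j$ are nonsingular. By \eqref{eqn:kernel}, the $m$-th residual polynomial of the thread therefore converges to $K_{j,m}/K_{j,m}(0)$, and $\|\cF\|_F^2/\|\cR_m\|_F^2\to K_{j,m}(0)$. Consequently the polynomial of $\Delta_m$ converges to $\pi_{j,m}(0)\pi_{j,m}(t_j)Z_I$. In other words,
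\begin{equation}\label{eqn:carry}
\Delta_m\ \text{ carries }\ \{uj^m:u\in I\}.
\end{equation}

We apply \eqref{eqn:carry} inductively. A word added to $\cZ$ is sent once to each block other than its last letter. An input that has received no word is exactly zero and opens no thread. This case does not occur in Algorithm~\ref{alg:dyadic}, where the thread of level $0$ adds a word at every visit. Each nonempty word has a unique form $uj^m$ with $m\ge1$ and $u$ not ending in $j$. It can be added only by the one thread on block $j$ that receives $u$, which in Algorithm~\ref{alg:dyadic} must have level $\lceil\log_2m\rceil$. Hence no word is added twice, and $\cZ$ always carries some set $I$. The residual is $\cZ/\sigma$, so its squared relative norm tends to
\begin{equation}\label{eqn:resI}
\frac{\|Z_I\|^2}{Z_I(0)^2}=\Big(\sum_{u\in I}c(u)\Big)^{-1}.
\end{equation}

In Algorithm~\ref{alg:pipe}, the word $uj^m$ is added at the $m$-th visit to $j$ after $u$ was added. This is the rule for the earliest embedding of a word as a subsequence. Thus $I=\{u:u\preceq w\}$, which proves (i).

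In Algorithm~\ref{alg:dyadic}, every word $v$ is added by the end of pass $3|v|$. Indeed, let $v=uj^m$ and assume this for $u$. Then $u$ enters $\cF_{j,s}$ for some $s\le3|u|+1$. With $l=\lceil\log_2m\rceil$, the thread of level $l$ that receives $u$ opens by pass $s+2^l-1$. It makes its $m$-th step by pass $s+2^l+m-2\le3|v|$, because $2^l<2m$. After $3k$ passes, $I$ thus contains all words of length at most $k$. Now (ii) follows from \eqref{eqn:resI} as in \eqref{eqn:eT}.
\end{proof}

For $q\ge2$, the rates are governed by the radius of convergence of $\Phi$, namely
\[
\phi=\sup\Big\{z\ge1:\ \sum_{j=1}^q\theta_j(z)<1\Big\}.
\]
By \eqref{eqn:tail}, each $C_j$ is finite beyond $z=1$, so $\phi>1$. Also $\phi<\infty$, since $\theta_j(z)\to1$ as $z\to\infty$. For balanced blocks we write $C=C_j$, and the condition on $z$ reads $(q-1)C(z)<1$.

\begin{theorem}\label{thm:rates}
Let $q\ge2$, and let $w_k$ consist of the first $k$ visits.
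\begin{enumerate}
\item[(i)] For independent uniformly chosen blocks, $\limsup_k(\mathbb Ee(w_k))^{1/k}=1-(1-\phi^{-1})/q$.
\item[(ii)] For the cyclic order, $\limsup_ke(w_k)^{1/k}\le\phi^{-1/q}$. If the blocks are balanced, the left side equals $1/x_*$, where
\[
x_*=\sup\{x\ge1:\ (x+\dots+x^{q-1})\,x^{-q}C(x^q)<1\}.
\]
\item[(iii)] If the blocks are balanced, $\limsup_k\big(\min_{|w|=k}e(w)\big)^{1/k}\ge\phi^{-2/q}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eqn:eT}, $e$ may be replaced by $\Theta$. The series $\sum_m\Theta_mz^m=(\Phi(z)-\Phi(1))/(z-1)$ has radius $\phi$.

(i) Each visit matches the next letter of a given word with probability $1/q$. Hence $\mathbb E\Theta(w_k)=\mathbb E\Theta_Y$, where $Y$ is binomial with parameters $k$ and $1/q$. For $0<x<q/(q-1)$, summation over $k$ gives
\[
\sum_k\mathbb E\Theta(w_k)\,x^k=\frac q{q-(q-1)x}\sum_m\Theta_m\Big(\frac x{q-(q-1)x}\Big)^m .
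\]
The radius of this series solves $x/(q-(q-1)x)=\phi$, which proves (i).

(ii) The first $k$ cyclic passes contain every word of length at most $k$, which gives the inequality. Let $T(u)$ be the least $k$ with $u\preceq w_k$. For $x>1$, the series $\sum_k\Theta(w_k)x^k$ converges exactly when $\sum_uc(u)x^{T(u)}$ does. A first run $j^m$ takes $j+(m-1)q$ visits. A later run of length $m$ takes $d+(m-1)q$ visits, where $d\in\{1,\dots,q-1\}$ is the cyclic distance from the previous letter. For balanced blocks and $F=x^{-q}C(x^q)$, this yields
\[
\sum_uc(u)x^{T(u)}=1+(x+\dots+x^q)F\sum_{l\ge0}\big((x+\dots+x^{q-1})F\big)^l ,
\]
so the radius is $x_*$.

(iii) Extend $w$ to an infinite order. For balanced blocks, $c(u)$ depends only on the run lengths $m_1,\dots,m_l$. Fix these lengths and choose the letters successively and uniformly, each among at least $q-1$ candidates. In any $s$ consecutive visits, at most $\lfloor s/m\rfloor$ letters occur $m$ or more times. Given the earlier letters, the time needed for the $i$-th run is therefore stochastically at least $m_iU_i$, where the $U_i$ are independent and uniform on $\{1,\dots,q-1\}$. Thus, for every $w$ of length $k$,
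\[
\Theta(w)\ge\underline\Theta_k:=\sum_uc(u)\,\mathbb P\Big(\sum_im_iU_i>k\Big).
\]
Jensen's inequality gives $\mathbb Ex^{\sum m_iU_i}\ge x^{q|u|/2}$. Hence $\sum_k\underline\Theta_kx^k$ diverges when $x^{q/2}>\phi$.
\end{proof}

We next remove the independence of $\cB$ and the restriction to a fixed number of steps. This requires a bound in the spectral norm. Let $[a,b]\subset(0,\infty)$ contain all $\supp\nu_j$, and put
\[
\Lambda_d^2=\max_j\max_{t\in\supp\mu_j}\sum_{m\le d}\pi_{j,m}(t)^2,\qquad
\bar\kappa=\frac{16qb}{a(1-r)^2}.
\]
Let $\mathcal H$ be the Hilbert space with orthonormal basis $\{\pi_u\}$, and let $T_j$ be left multiplication by $t_j$. For each $u$ not ending in $j$, the operator $T_j$ acts on the span of $\{\pi_{uj^m}\}_{m\ge0}$ as multiplication by $t$ on $L^2(\mu_j)$. So $T_j$ is self-adjoint, and $\|f(T_j)\|=\max_{\supp\mu_j}|f|$ for polynomials $f$.

\begin{lemma}\label{lem:norm}
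Assume that each $\supp\nu_j$ is an interval. For every polynomial $P$ of degree at most $d$,
\[
\|P(M)\|_2\le(d+1)^2(1+q\Lambda_d)\|P\|+o(1).
\]
With probability tending to one, $\lambda_{\min}(A^*A)\ge a(1-r)^2/16$ in every slice, and $\kappa\le\bar\kappa$.
\end{lemma}

\begin{proof}
We first bound $\|P(T)\|$, following Haagerup \cite{Haa} and Ricard and Xu \cite{RX}. Let $\Pi_j$ project onto the span of the words ending in $j$. For a run $s=j^m$ write
\[
\pi_{j,m}(T_j)=L_s+D_s+L_s^*,\qquad L_s=\pi_{j,m}(T_j)(I-\Pi_j),\quad D_s=\Pi_j\pi_{j,m}(T_j)\Pi_j .
\]
The operator $L_s$ appends $s$ to each word not ending in $j$ and annihilates the other words. Since $\Pi_i\Pi_j=0$ for $i\ne j$, the only nonzero terms in the expansion of $\pi_u(T)$ have the form $L\cdots L\,L^*\cdots L^*$ or $L\cdots L\,D\,L^*\cdots L^*$.

Group the terms of $P(T)$ by the number of factors $L$, the number of factors $L^*$, and the letter of $D$ if it is present. Each group is a sum $\sum_{v,v'}L_vB_{v,v'}L_{v'}^*$, where $L_v$ appends the runs of $v$. For a fixed number of runs, the $L_v$ are partial isometries with orthogonal ranges. So the group has norm at most $(\sum\|B_{v,v'}\|^2)^{1/2}$. Without $D$, the $B_{v,v'}$ are distinct coefficients of $P$ in the basis $\{\pi_u\}$, and this bound is at most $\|P\|$. With $D$, we have $B_{v,v'}=\Pi_jf_{v,v'}(T_j)\Pi_j$, where the $f_{v,v'}$ have degree at most $d$ and involve disjoint sets of these coefficients. The bound is then at most $\Lambda_d\|P\|$, by the Cauchy--Schwarz inequality. Summation over the groups gives
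\[
\|P(T)\|\le(d+1)^2(1+q\Lambda_d)\|P\|.
\]

To pass to matrices we use a coupling from \cite{CM}. Let $W_j=G_jG_j^*$, where the $G_j$ are independent real or complex Gaussian $n\times|\tau_j|$ matrices with entries of variance $1/n$. Realize $M_j$ by replacing the ordered nonzero eigenvalues of $W_j$ by the prescribed ones. Both sets of eigenvalues fill an interval in the limit and have no outliers, and the Marchenko--Pastur law on its interval has no atoms. Composition of its distribution function with the quantile function of $\nu_j$ therefore gives a continuous $f_j$, extended so that $f_j(0)=0$, with $\|M_j-f_j(W_j)\|_2\to0$.

We now use the strong convergence theorem, proved in \cite{Male} for GUE and in \cite{FSW} for GOE matrices. It states that the norm of any polynomial in independent such matrices and in deterministic matrices converges to the norm of its free limit, in a $C^*$-algebra with a faithful trace. The hypothesis is that traces and norms of polynomials in the deterministic matrices converge in this sense. It holds for the coordinate projections that cut out $G_j$ as an off-diagonal corner. Approximate $f_j$ uniformly by polynomials. Since a faithful trace determines the norm through the moments, Lemma~\ref{lem:free} gives
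\[
\|P(M)\|_2\to\lim_{s\to\infty}\big\langle(P(T)^*P(T))^s1,1\big\rangle^{1/(2s)}\le\|P(T)\|.
\]

Finally, $\|W_j\|_2\to(1+\sqrt{r_j})^2<4$. So with probability tending to one, $M_j\succeq aW_j/4$ in the positive semidefinite order. The $n_2$-th largest eigenvalue of the Wishart matrix $\sum_jW_j$ tends to $(1-\sqrt r)^2>(1-r)^2/4$. Together with $\|A\|_2^2\le qb+o(1)$, this proves the last assertions.
\end{proof}

The \emph{restarted} form of Algorithm~\ref{alg:dyadic} works as follows. Run $3k$ passes on an independent Gaussian tensor with one lateral slice, and record all scalars. One \emph{cycle} repeats these $3k$ passes, with the recorded scalars, on the current residual of \eqref{eqn:tls}, and adds the result to the iterate.

\begin{theorem}\label{thm:all}
Let $q\ge2$, and assume that each $\supp\nu_j$ is an interval. Fix $k$, put $d=3qk+1$ and
\[
\vartheta_k=2\bar\kappa\,(d+1)^2(1+q\Lambda_d)\,\Theta_k^{1/2}.
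\]
With probability tending to one, the error after $s$ cycles satisfies $\|\cE\|_F\le\vartheta_k^s\|\cE^{(0)}\|_F$, simultaneously for all $\cB$, all initial guesses and all $s\ge0$.
\end{theorem}

\begin{proof}
A cycle multiplies the residual by $R_n(\cM)$, where $\deg R_n\le3qk$ and $R_n(0)=1$. By the proof of Theorem~\ref{thm:exact}, $R_n$ converges to $R=Z_I/Z_I(0)$, where $I$ contains all words of length at most $k$. Every $\cM_j$ annihilates the least squares residual. Hence the error is also multiplied by $R_n(\cM)$, and it stays in the range of $\cA$.

The vector $Z=\sum_u\pi_u(0)\pi_u\in\mathcal H$ satisfies $\langle P,Z\rangle=P(0)$ for all polynomials $P$. Thus $\langle P,T_jZ\rangle=\langle t_jP,Z\rangle=0$, so $T_jZ=0$. With $t=\sum_jt_j$, and since $Z_I(0)\ge1$,
\[
\|tR\|\le\Big\|\sum_jT_j(Z_I-Z)\Big\|\le qb\,\Theta_k^{1/2}.
\]
For $y$ in the range of $A$, we have $\|R_n(M)y\|\le\|(tR_n)(M)\|_2\|y\|/\lambda_{\min}(A^*A)$. Apply Lemma~\ref{lem:norm} to $tR$ in each slice. The factor $2$ in $\vartheta_k$ absorbs the terms $o(1)$.
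\end{proof}

\begin{remark}
The residuals of both algorithms depend on $\cA$ only through the $\cM_j$. So the right rotations $\mathcal W_j$ are needed only for the lower bound.
\end{remark}

\section{Comparison with Conjugate Gradients}\label{sec:cg}

This section evaluates the formulas above on specific spectra. All numbers come from the formulas, and no experiments are reported. For $\cB$ independent of $\cA$, let $e_k^{\rm CG}$ be the limit of $\|\cE\|_F^2/\|\cB\|_F^2$ after $k$ iterations of CGLS started from zero.

\begin{example}
For Gaussian tensors, $\pi_{j,m}(0)^2=r_j^m$ and $\phi=1/r$. For $q=1$ this gives $e_k^{\rm CG}=r^{k+1}(1-r)/(1-r^{k+1})$, in agreement with \cite[Theorem 1.3(c)]{PT}. The video tests of \cite{JKY} have $r=2/3$ and $q=5$. The explicit factor in their convergence bound then tends to
\[
1-\frac{(1-\sqrt r)^2}{q(1+\sqrt{r/q})^2}\approx0.996
\]
per visit. By Theorem~\ref{thm:rates}, the optimal factor per visit is about $0.933$ in the mean for the random order, and about $0.878$ for the cyclic order. CGLS has $r^{1/5}\approx0.922$.
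\end{example}

By Theorem~\ref{thm:rates}(iii), a fixed balanced partition of a Gaussian tensor gains at most a factor of two over CGLS. Other spectra allow much more. For $N\ge4$, let $\varsigma_N$ be the semicircle law on $[1,N^2]$, and let
\[
\varsigma_N'=(1-N^{-4})\,\delta_4+N^{-4}\varsigma_N .
\]

We use one elementary estimate. If a measure $\nu$ dominates a positive continuous density on $(\lambda_-,\lambda_+)\subset(0,\infty)$, then
\begin{equation}\label{eqn:cheb}
\liminf_m\epsilon_m(\nu)^{1/m}\ge1-4\sqrt{\lambda_-/\lambda_+}.
\end{equation}
Indeed, on a compact subinterval $J$, a polynomial of degree at most $m$ satisfies $\max_JP^2\le(m+1)^2|J|^{-1}\int_JP^2$. If $P(0)=1$, Chebyshev's extremal property gives $\max_J|P|\ge((1-s)/(1+s))^m$, where $s^2=\min J/\max J$. Now let $J$ increase to the whole interval.

\begin{theorem}\label{thm:quarter}
Let $q=2$, $r_1=r_2=(1-1/N)/2$, and $\nu_1=\nu_2=\nu\in\{\varsigma_N,\varsigma'_N\}$.
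\begin{enumerate}
\item[(i)] We have $\phi^{-1}\le1-1/(54N+55)$. With probability tending to one, for all $\cB$ and all $0<\varepsilon\le1/N$, the restarted Algorithm~\ref{alg:dyadic} with a suitable $k=O(N\log N)$ reaches $\|\cE\|_F\le\varepsilon\|\cE^{(0)}\|_F$ using the products of $O(N\log N\log(1/\varepsilon))$ CGLS iterations. The implied constants are absolute.
\item[(ii)] For $\nu=\varsigma_N$, $\liminf_k(e_k^{\rm CG})^{1/k}\ge1-6N^{-3/2}$.
\item[(iii)] For $\nu=\varsigma'_N$, $\liminf_k(e_k^{\rm CG})^{1/k}\ge1-14N^{-2}$, and $N^4/13\le\kappa\le32N^4$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $z=1+1/(54(N+1))$ and $e^\gamma=(N+1)/(N-1)\ge z$. The orthonormal polynomials of $\varsigma_N$ are shifted Chebyshev polynomials of the second kind. At $0$, the one of degree $m$ has absolute value
\[
\sum_{i=0}^me^{(m-2i)\gamma}\ge\frac{m+1}4\,e^{m\gamma/2},
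\]
as is seen from the terms with $i\le m/4$. Thus $\epsilon_m(\varsigma_N)\le16e^{-m\gamma}/(m+1)^2$. Multiplication of the minimizing polynomial by $1-t/4$ shows that $\epsilon_{m+1}(\varsigma'_N)\le\epsilon_m(\varsigma_N)/16$. In both cases $\sum_m\epsilon_m(\nu)z^m\le27$. By \eqref{eqn:tail}, $C(1)=(N-1)/(N+1)$ and
\[
C(z)-C(1)=(z-1)\sum_{m\ge0}z^m\sum_{i>m}\pi_{1,i}(0)^2\le54(z-1)=\frac1{N+1}.
\]
Hence $\Phi(z)=(1+C(z))/(1-C(z))\le2(N+1)$. This gives $\phi\ge z$ and $\Theta_k\le2(N+1)z^{-k}$.

The sum $\sum_{m\le d}\pi_{1,m}(t)^2$ is the maximum of $P(t)^2/\int P^2d\mu_1$ over $\deg P\le d$. It is at most $2$ at $t=0$. Moreover $\mu_1\ge\varsigma_N/(4N^4)$, and the Chebyshev polynomial of degree $m$ is bounded by $m+1$ on $[1,N^2]$. Therefore $\Lambda_d^2\le4N^4(d+1)^3$. Also $\bar\kappa=32N^4$. So $\vartheta_k$ is at most a fixed polynomial in $N$ and $k$ times $z^{-k/2}$, and $\vartheta_k\le1/N$ for some $k=O(N\log N)$. By Remark~\ref{rem:cost}, a cycle or the recording run uses the products of $O(N\log^2N)$ CGLS iterations. By Theorem~\ref{thm:all}, $\lceil\log(1/\varepsilon)/\log N\rceil$ cycles suffice.

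(ii) and (iii). Write $\mu=\mu_1$. The limiting spectral distribution of $AA^*=M_1+M_2$ is the free convolution $\mu\boxplus\mu$. By Lemma~\ref{lem:free}, $e_k^{\rm CG}=\epsilon_k(\mu\boxplus\mu)-(1-r)$. Since $\mu\boxplus\mu$ has mass at least $1-r$ at zero, it suffices to apply \eqref{eqn:cheb} to its restriction to $(0,\infty)$.

Let $\bar m$ be the mean of $\mu$, and let $G(\zeta)=\int(\zeta-s)^{-1}d\mu(s)$. There is a finite positive measure $\rho$ with
\[
\frac1{G(\zeta)}=\zeta-\bar m-\int\frac{d\rho(s)}{\zeta-s}.
\]
Put $g(x)=\int(x-s)^{-2}d\rho(s)$ and $V=\{x:g(x)>1\}$. We use Huang's description of free convolution powers \cite{Huang}. It provides a function $f\ge0$, positive exactly on $V$, such that
\[
\psi(x)=x+\bar m+\int\frac{(x-s)\,d\rho(s)}{(x-s)^2+f(x)^2}
\]
is an increasing homeomorphism of $\mathbb R$, and $\mu\boxplus\mu$ has a positive continuous density on $\psi(V)$.

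Since $\int(s-1)^{-1}d\varsigma_N=4/(N^2-1)$, both choices of $\nu$ satisfy $\int(s-1)^{-1}d\nu\le1/3$. Thus $G>0$ on $(0,1)$. So $1/G$ is real analytic on $\mathbb R\setminus[1,N^2]$, and $\rho$ is supported on $[1,N^2]$. Since $1/G$ vanishes at $0$, we have $\bar m=\int s^{-1}d\rho$. Furthermore,
\[
1+g(x)=\lim_{y\downarrow0}\frac1y\operatorname{Im}\frac1{G(x+\mathrm iy)}.
\]
This limit is $1/\mu(\{x\})$ at an atom of $\mu$. It is infinite at the other points of $(1,N^2)$, where $G$ has a finite nonreal boundary value. Hence $g(0)=(N-1)/(N+1)$. As $\mu(\{4\})<1/2$, we also get $(1,N^2)\subset V$.

The function $g$ increases on $(-\infty,1]$. So $x_0=\inf V$ lies in $(0,1]$, and $(x_0,N^2)\subset V$. We have $\psi(0)=0$ and $\psi'=1-g\le2/N$ on $(0,x_0)$. Therefore the density is positive on $(\lambda_-,\lambda_+)$, where
\[
\lambda_-=\psi(x_0)\le2x_0/N,\qquad\lambda_+=\psi(N^2)\ge N^2 .
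\]
Since $x_0\le1$, this gives $\lambda_+/\lambda_-\ge N^3/2$, and (ii) follows.

For $\nu=\varsigma_N'$ we have $\bar m\le2.1$ and $g(0)\ge3/5$. Convexity and the Cauchy--Schwarz inequality give, for $0\le x<1$,
\[
g(x)\ge g(0)+2x\int s^{-3}d\rho\ge g(0)+2x\,g(0)^2/\bar m .
\]
Hence $x_0\le\bar m(1-g(0))/(2g(0)^2)\le6/N$, and $\lambda_+/\lambda_-\ge N^4/12$. This proves the rate in (iii) and the lower bound on $\kappa$. The upper bound is given by Lemma~\ref{lem:norm}.
\end{proof}

For $\nu=\varsigma_N'$, the cost in (i) is $O(\kappa^{1/4}\log\kappa)$ products per digit. The last theorem shows that the exponent is sharp.

\begin{theorem}\label{thm:sharp}
Let $q\ge2$ and let the blocks be balanced. Assume that their common measure $\nu$ has support $[a,b]$ and dominates a positive continuous density on $(a,b)$. Then the best factor per pass satisfies
\[
\limsup_k\Big(\min_{|w|=k}e(w)\Big)^{q/k}\ge1-2\min\big\{2(1-r),\,4\sqrt{a/b}\big\}\ge1-12\,(q/\bar\kappa)^{1/4},
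\]
and $\kappa\le\bar\kappa$ with probability tending to one.
\end{theorem}

\begin{proof}
Since $C(z)\ge zC(1)$ for $z\ge1$,
\[
\phi^{-1}\ge(q-1)C(1)=\frac{(q-1)r}{q-r}\ge1-2(1-r).
\]
Also $\phi$ does not exceed the radius of convergence of $C$. By \eqref{eqn:tail} and \eqref{eqn:cheb}, this gives $\phi^{-1}\ge1-4\sqrt{a/b}$. The first inequality now follows from Theorem~\ref{thm:rates}(iii) and $\phi^{-2}\ge1-2(1-\phi^{-1})$. For the second, bound the minimum by the geometric mean $\sqrt8\,(16q/\bar\kappa)^{1/4}$. The last assertion is part of Lemma~\ref{lem:norm}.
\end{proof}

\begin{table}[!htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Asymptotic cost per digit for the two-block problems of Theorem~\ref{thm:quarter}.}\label{tab}
\begin{tabular}{llcc}
\toprule
Method & Unit & $\nu=\varsigma_N$ & $\nu=\varsigma_N'$\\
\midrule
CGLS & passes or products & $\Omega(N^{3/2})$ & $\Omega(N^2)$\\
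Algorithm~\ref{alg:pipe}, cyclic order & passes & $O(N)$ & $O(N)$\\
Algorithm~\ref{alg:dyadic}, restarted & products & $O(N\log N)$ & $O(N\log N)$\\
Every block method & passes & $\Omega(N)$ & $\Omega(N)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects these bounds. Its last row uses only $\phi^{-1}\ge1-2(1-r)$, which holds for balanced blocks however well conditioned they are. In both problems, blocks with squared condition number $N^2$ thus cost only a constant factor more passes than nearly orthonormal blocks of the same size, although no block is inverted.

\section{Conclusion}\label{sec:con}

For tensor least squares problems with a fixed number of randomly oriented blocks, the optimal residual of inverse-free block methods has been determined in the limit of large dimension, for every block order and for right-hand sides independent of the blocks. Minimal residual heavy-ball momentum attains it when each correction received by a block is given its own recurrence. For suitable spectra, a dyadic variant lowers the cost per digit from order $\kappa^{1/2}$ to $O(\kappa^{1/4}\log\kappa)$ products. The analysis assumes exact arithmetic and does not estimate the dimension at which the limits become accurate. Such estimates, and the treatment of dependent blocks, remain open.

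\begin{thebibliography}{99}\small
\bibitem{Open} N. Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.
\bibitem{BMV} S. T. Belinschi, V. Magron and V. Vinnikov. Noncommutative Christoffel--Darboux kernels. \emph{Trans. Amer. Math. Soc.}, 376, 2023.
\bibitem{CMW} M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. arXiv:2002.12903, 2020.
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM}, 71, 2024.
\bibitem{CM} B. Collins and C. Male. The strong asymptotic freeness of Haar and deterministic matrices. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 47, 2014.
\bibitem{CS} B. Collins and P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.}, 264, 2006.
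\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{FSW} Z. Fan, Y. Sun and Z. Wang. Principal components in linear mixed models with general bulk. \emph{Ann. Statist.}, 49, 2021.
\bibitem{Haa} U. Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \emph{Invent. Math.}, 50, 1979.
\bibitem{vdH} J. van der Hoeven. Relax, but don't be too lazy. \emph{J. Symbolic Comput.}, 34, 2002.
\bibitem{Huang} H.-W. Huang. Supports of measures in a free additive convolution semigroup. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{JKY} L.-L. Ji, N.-H. Ke and J.-F. Yin. Randomized average block coordinate descent method with heavy-ball momentum for tensor least squares problem under the t-product. arXiv:2609.14516, 2026.
\bibitem{KM} M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. \emph{Linear Algebra Appl.}, 435, 2011.
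\bibitem{LL} D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.}, 35, 2010.
\bibitem{MP} J. Ma and L. Ping. Orthogonal AMP. \emph{IEEE Access}, 5, 2017.
\bibitem{Male} C. Male. The norm of polynomials in large random and deterministic matrices. \emph{Probab. Theory Related Fields}, 154, 2012.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{N} Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem{PT} E. Paquette and T. Trogdon. Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. arXiv:2007.00640, 2020.
\bibitem{PS} F. Pedregosa and D. Scieur. Average-case acceleration through spectral density estimation. arXiv:2002.04756, 2020.
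\bibitem{PY} L. Peng and W. Yin. Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares. arXiv:2405.16020, 2024.
\bibitem{RSF} S. Rangan, P. Schniter and A. K. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inform. Theory}, 65, 2019.
\bibitem{RX} \'E. Ricard and Q. Xu. Khintchine type inequalities for reduced free products and applications. \emph{J. Reine Angew. Math.}, 599, 2006.
\bibitem{RNR} R. Rossetti, B. Nazer and G. Reeves. Linear operator approximate message passing (OpAMP). arXiv:2405.08225, 2024.
\bibitem{TW} K. Takeuchi and C.-K. Wen. Rigorous dynamics of expectation-propagation signal detection via the conjugate gradient method. In \emph{Proc. IEEE SPAWC}, 2017.
\bibitem{V} D. Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.}, 104, 1991.
\bibitem{ZCHX} Y. Zeng, J.-F. Cai, D. Han and J. Xie. Randomized conjugate gradient least squares. arXiv:2605.25034, 2026.
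\bibitem{ZHSX} Y. Zeng, D. Han, Y. Su and J. Xie. On adaptive stochastic heavy ball momentum for solving linear systems. arXiv:2305.05482, 2023.
\end{thebibliography}

\end{document}
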